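\documentclass[smallextended]{svjour3}
\usepackage{amsmath,amsfonts}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title{Limits of accelerating sequential projection methods via real relaxation parameters and two-step perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Sequential projection methods solve convex feasibility problems by treating one set at a time. If the problem has regularity constant $\kappa$, they may need on the order of $\kappa^2$ projections to halve the initial distance $R$ to the solution set. Bonacker, Gibali and K\"ufer proposed to speed them up by perturbations which combine two projection steps.

For every $\kappa\ge5$ we construct three translates of an octahedron in $\R^3$ on which halving the distance takes at least $\kappa^2/200$ projections, unless the total length of such perturbations exceeds $\kappa R/28$. This holds for every order of the sets and for all real relaxation parameters, of any size and either sign, even if they are chosen with full knowledge of the problem.

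For a fixed number of sets this threshold has the right order. If the two steps may be any earlier ones, total length $O(\kappa R)$ always suffices to halve the distance with $O(\kappa)$ projections. Under cyclic control we also remove the restriction on the length by using more sets. For $\kappa\ge5\sqrt m$ there are $3m$ polyhedra on which no method moving in the span of its last $m$ steps halves the distance with fewer than $\kappa^2/100$ projections.

\keywords{Projection methods \and bounded perturbations \and negative relaxation parameters \and surrogate constraint method \and lower bounds}
\subclass{65K10 \and 90C25 \and 90C60}
\end{abstract}

\section{Introduction}\label{sec:intro}

We study the \textit{convex feasibility problem} (CFP)
\begin{align}\label{eq:cfp}
\text{Find } x\in C:=\bigcap_{i=1}^N C_i,
\end{align}
where $C_1,\dots,C_N\subseteq\R^n$ are closed convex sets with a common point. Its conditioning is measured by a constant $\kappa$ such that the distance to $C$ is at most $\kappa$ times the largest distance to a single set. For fixed $N$, the \textit{cyclic projection} method halves the distance to $C$ within $O(\kappa^2)$ steps, see e.g. \cite{bb96}.

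Bonacker, Gibali and K\"ufer \cite{bgk} add to this method, and to its simultaneous counterpart, a \textit{heavy ball} or a \textit{surrogate constraint} perturbation. These go back to ideas of Polyak \cite{polyak} and Dudek \cite{dudek}. Both combine two nearly opposite projection steps so that the conflicting parts cancel. In \cite{bgk} they are supported by estimates for a single iteration and by experiments in radiation therapy planning. General results on summable perturbations show that linear convergence is preserved \cite{brz}, but not that it is improved. We ask whether some choice of coefficients, relaxation parameters and control can improve the order $\kappa^2$.

There are reasons to hope so. Occasional long steps accelerate gradient descent \cite{ap} and projected gradient descent \cite{ba}. For two sets, the latter result reduces the order to $\kappa^{1.573}$ by relaxation parameters alone. Negative step sizes can also be useful, as Shugart and Altschuler \cite{sa} showed for saddle point problems. A lower bound should therefore exclude neither long nor backward steps.

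The closest lower bounds we know concern step size schedules for smooth gradient descent \cite{jh,mc,yl}. The sharp bound of Jeong and Hong \cite{jh} allows both signs. There the schedule is fixed in advance, and the hard problem depends on it and may have large dimension. The bounds of Nemirovski and Yudin \cite{ny} and the memory bounds of Blanchard \cite{blanchard} limit what a method can learn about a problem in high dimension. Pang \cite{pang} gives lower bounds for projection algorithms on problems with many constraints. Ryu \cite{ryu} and Malitsky and Tam \cite{mt} show that frugal splittings of three or more monotone operators need additional variables. Their results concern the existence of fixed point formulations rather than rates for \eqref{eq:cfp}.

Our main result is an explicit CFP with three polytopes in $\R^3$, for each $\kappa\ge5$. Suppose that each iteration makes one relaxed projection, with any real parameter, and adds a linear combination of two projection steps computed so far. Let $B_k$ be the total length of the first $k$ perturbations. From a fixed starting point at distance $R$ from $C$ we prove
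\begin{align}\label{eq:main}
\frac{d(x^k,C)}{R}\ \ge\ 1-\frac{50\,k}{\kappa^2}-\frac{7\,B_k}{\kappa R}.
\end{align}
The same problem works for all choices of the parameters, so adaptivity, randomization and knowledge of the solution do not help. To our knowledge, such a bound for parameters of both signs is new even without perturbations.

The construction rests on a classical fact: for a triangle $\Delta$, the polygons $\tau\Delta+(1-\tau)(-\Delta)$, $0\le\tau\le1$, all have the same width in any given direction. We stack them to form a long octahedron. This yields a function which measures progress towards the solution but is almost constant along the whole of each line normal to the sides.

We also show that, for fixed $N\ge3$, the worst-case number of projections needed to halve the distance drops from order $\kappa^2$ to order $\kappa$ once the permitted total length is a sufficiently large multiple of $\kappa R$. The upper bound is a rearrangement of Spingarn's method \cite{spingarn}. All our lower bounds concern the time needed to reduce the distance by a constant factor, not the asymptotic rate.

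Section \ref{sec:prelim} defines the class of methods and relates it to \cite{bgk}. Section \ref{sec:main} contains the example, the lower bounds and the matching algorithm. Section \ref{sec:demo} demonstrates the role of the assumptions.

\section{Preliminaries}\label{sec:prelim}

Let $N\ge2$. We write $P_i$ for the metric projection onto $C_i$ and
\[
r(x):=\max_i d(x,C_i),\qquad R:=d(x^0,C).
\]
The CFP is called \textit{$\kappa$-regular}, where $\kappa\ge1$, if $d(x,C)\le\kappa\, r(x)$ for all $x\in\R^n$. The \textit{cyclic control} is $i(k)=(k \bmod N)+1$, and a \textit{sweep} is one pass through the $N$ sets.

\begin{definition}\label{def:seq}
A sequence $\{x^k\}$ is a \textit{two-step perturbed sequence} if for all $k\ge0$
\begin{align}\label{eq:iter}
x^{k+1}=x^k+\lambda_kp^k+b^k,\qquad p^k:=P_{i(k)}x^k-x^k,
\end{align}
where $i(k)\in\{1,\dots,N\}$, $\lambda_k\in\R$, and $b^k\in\spn\{p^j,p^l\}$ for some $j,l\le k$. Its \textit{perturbation length} is $B_k:=\sum_{j<k}\|b^j\|$.
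\end{definition}

No assumption is made on how these data are selected. The relaxed steps $\lambda_kp^k$ do not count towards $B_k$, however long they are.

With $\bar p=p/\|p\|$, the heavy ball and surrogate constraint directions of \cite{bgk} are
\[
d^{HB}=\bar p^{k-1}+\bar p^k,\qquad d^{SC}=p^k-\langle p^k,\bar p^{k-1}\rangle\bar p^{k-1}.
\]
They are used when the two steps are nearly opposite. An \textit{outer perturbation} adds a multiple of one of them and changes the coefficient of $p^k$, so it has the form \eqref{eq:iter}. An \textit{inner perturbation} adds such a multiple before projecting. It is represented by two iterations of \eqref{eq:iter}, the first with $\lambda_k=0$ and the second without perturbation. The cyclic subgradient projection method of \cite{bgk}, applied to the constraints $d(x,C_i)\le0$, thus falls under Definition \ref{def:seq} with either perturbation in either formulation.

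We recall the standard estimate for the unperturbed method.

\begin{proposition}\label{prop:plain}
On a $\kappa$-regular CFP, cyclic control with $\lambda_k=1$ and $b^k=0$ gives $d(x^k,C)\le R/2$ for some $k\le2N^2\kappa^2$.
\end{proposition}

\begin{proof}
Consider a sweep from $x$ to $x'$ with steps $p_1,\dots,p_N$. It visits every set, so $r(x)\le\sum_i\|p_i\|$. Firm nonexpansiveness of the projections yields
\[
d(x',C)^2\le d(x,C)^2-\sum_i\|p_i\|^2\le\Big(1-\frac1{N\kappa^2}\Big)d(x,C)^2 .
\]
Hence $\lceil N\kappa^2\ln4\rceil\le2N\kappa^2$ sweeps suffice. \qed
\end{proof}

\section{Relaxation and perturbation of sequential projection methods}\label{sec:main}

We first describe the example and the function which controls the iterates. We then derive the lower bounds and close with an algorithm that matches their order.

\subsection{The three octahedra}\label{sec:example}

Fix $\kappa\ge5$ and put $L:=\frac14\sqrt{\kappa^2-1}>1$. Let $e_1,e_2,e_3\in\R^2$ be unit vectors with sum zero, and let $v_i:=(e_i,L)\in\R^3$. Then
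\begin{align}\label{eq:gram}
\langle v_i,v_i\rangle=L^2+1,\qquad \langle v_i,v_j\rangle=L^2-\tfrac12\quad(i\ne j).
\end{align}
The sets and the starting point are
\begin{align}\label{eq:sets}
C_i:=v_i+\conv\{\pm v_1,\pm v_2,\pm v_3\}\quad(i=1,2,3),\qquad x^0:=(0,0,L).
\end{align}

The vertices $v_i+v_j$ of $C_i$ lie at height $2L$. The vertices $v_i-v_j$, which include the origin, lie at height $0$. With $\Delta=\conv\{e_1,e_2,e_3\}$, the section of $C_i$ at height $2L\tau$ is $e_i+\tau\Delta+(1-\tau)(-\Delta)$. Any two of the sets share the long segment $[0,v_i+v_j]$, but all three meet only at the origin.

\begin{lemma}\label{lem:reg}
The CFP \eqref{eq:sets} has $C=\{0\}$ and is $\kappa$-regular. Moreover $R=L$ and $r(x^0)=R/\kappa$, so $\kappa$ is its smallest regularity constant.
\end{lemma}

\begin{proof}
Write $x=(u,h)\in\R^2\times\R$. All vertices of $C_i$, and hence all its points, satisfy
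\begin{align}\label{eq:facet}
h\ge0,\qquad h-4L\langle e_i,u\rangle\le0 .
\end{align}
The second linear form has norm $\sqrt{16L^2+1}=\kappa$. For arbitrary $x$ it follows that $h\ge-r(x)$ and $h-4L\langle e_i,u\rangle\le\kappa r(x)$ for all $i$. Some $i$ has $\langle e_i,u\rangle\le-\|u\|/2$, so
\[
h+2L\|u\|\le\kappa\, r(x).
\]
If $h\ge0$, this gives $\|x\|\le h+\|u\|\le\kappa r(x)$. If $h<0$, it gives $\|u\|\le\frac{\kappa+1}{2L}r(x)\le3r(x)$, and so $\|x\|\le4r(x)\le\kappa r(x)$. Since $0\in C$, the first claim follows.

The projection of $x^0$ onto the second half-space in \eqref{eq:facet} is
\begin{align}\label{eq:first}
x^0+\frac{L}{\kappa^2}(4Le_i,-1)=\frac{8L^2}{\kappa^2}\Big(\frac{e_i}2,\,2L\Big).
\end{align}
The point $(e_i/2,2L)$ is the midpoint of the two vertices $v_i+v_j$ with $j\ne i$, and $8L^2/\kappa^2<1$. Thus \eqref{eq:first} lies in $C_i$ and equals $P_ix^0$. Its distance from $x^0$ is $L/\kappa$. \qed
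\end{proof}

\subsection{The midrange function}

For $x\in\R^3$ let
\[
M^+(x):=\max_j\langle v_j,x\rangle,\qquad M^-(x):=\min_j\langle v_j,x\rangle .
\]
We define the \textit{midrange} $\Phi:=\frac12(M^++M^-)$ and the \textit{spread} $\omega:=M^+-M^-$. Directly from the definition,
\begin{align}
\Phi(sx)&=s\,\Phi(x)&&\text{for all } s\in\R,\label{eq:odd}\\
M^-(y)\le\Phi(x+y)-\Phi(x)&\le M^+(y)&&\text{for all }x,y\in\R^3.\label{eq:mono}
\end{align}
It is essential that \eqref{eq:odd} includes negative $s$. The spread $\omega(x)=\max_{j,l}\langle v_j-v_l,x\rangle$ is a seminorm. By \eqref{eq:gram} we have $\|v_j-v_l\|\le\sqrt3$ and $\omega(v_j)=3/2$. Therefore
\begin{align}\label{eq:spread}
\omega(x)\le\sqrt3\,\|x\|\ \text{ for } x\in\R^3,\qquad \omega(a)\le3\ \text{ for } a\in C_1\cup C_2\cup C_3 .
\end{align}

\begin{lemma}\label{lem:normal}
If $|\Phi(x)-L^2|\le L^2-\frac32$, then $\Phi(P_ix-x)=0$ for $i=1,2,3$.
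\end{lemma}

\begin{proof}
Let $a=P_ix$ and $\nu=x-a$. The point $a$ maximizes $\langle\nu,\cdot\rangle$ over $C_i$.

Suppose $\Phi(\nu)>0$. This means $\max_j\langle v_j,\nu\rangle>\max_j\langle-v_j,\nu\rangle$, so no vertex $v_i-v_j$ is a maximizer. Hence $a$ is a convex combination of the vertices $v_i+v_j$, and \eqref{eq:gram} gives $M^-(a)\ge2L^2-1$. By \eqref{eq:mono},
\[
\Phi(x)\ge\Phi(\nu)+M^-(a)>2L^2-1 .
\]

Suppose $\Phi(\nu)<0$. In the same way $a$ is a convex combination of the vertices $v_i-v_j$. Then $M^+(a)\le\frac32$ and
\[
\Phi(x)\le\Phi(\nu)+M^+(a)<\tfrac32 .
\]

Both cases contradict the assumption. Thus $\Phi(\nu)=0$, and $\Phi(-\nu)=0$ by \eqref{eq:odd}. \qed
\end{proof}

\subsubsection{The effect of a relaxed projection}

\begin{lemma}\label{lem:relax}
If $p=P_ix-x$ satisfies $\Phi(p)=0$, then $|\Phi(x+\lambda p)-\Phi(x)|\le3$ for all $\lambda\in\R$.
\end{lemma}

\begin{proof}
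Let $a=P_ix$. For every real $s$ we have $\Phi(sp)=0$, so \eqref{eq:mono} gives
\[
\Phi(a+sp)\in[M^-(a),M^+(a)].
\]
This interval has length at most $3$ by \eqref{eq:spread}. Now take $s=-1$ and $s=\lambda-1$. \qed
\end{proof}

\subsubsection{The effect of a perturbation}

\begin{lemma}\label{lem:pert}
Let $\Phi(p)=\Phi(p')=0$ and $b\in\spn\{p,p'\}$. Then $|\Phi(x+b)-\Phi(x)|\le\sqrt3\,\|b\|$ for all $x\in\R^3$.
\end{lemma}

\begin{proof}
Write $b=\alpha p+\beta p'$. By \eqref{eq:odd},
\[
\Phi(-\beta p'+b)-\Phi(-\beta p')=\Phi(\alpha p)-\Phi(-\beta p')=0.
\]
So \eqref{eq:mono} yields $M^-(b)\le0\le M^+(b)$. Both numbers therefore have absolute value at most $\omega(b)\le\sqrt3\|b\|$. A second application of \eqref{eq:mono} proves the claim. \qed
\end{proof}

The proof shows that $|\langle v_j,b\rangle|\le\sqrt3\|b\|$ for all $j$. Averaging over $j$, the vertical component of $b$ is at most $\sqrt3\|b\|/L$ in absolute value. However nearly two such steps cancel, what remains is almost horizontal for large $\kappa$, whereas the solution lies vertically below $x^0$.

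\subsection{Convergence speed of the perturbed projection methods}

\begin{theorem}\label{thm:main}
Let $\kappa\ge5$. Every two-step perturbed sequence for the sets and starting point \eqref{eq:sets} satisfies \eqref{eq:main} for all $k\ge0$. In particular, if $d(x^k,C)\le R/2$, then
\[
k\ge\frac{\kappa^2}{200}\qquad\text{or}\qquad B_k>\frac{\kappa R}{28}.
\]
\end{theorem}

\begin{proof}
The case $k=0$ is clear, so fix $k\ge1$. Put $D_j:=3j+\sqrt3B_j$ and assume first that $D_k\le L^2$. We show by induction that
\begin{align}\label{eq:ind}
|\Phi(x^j)-L^2|\le D_j\qquad(0\le j\le k).
\end{align}
For $j=0$ we have $\Phi(x^0)=L^2$. Suppose that \eqref{eq:ind} holds for all indices up to some $j<k$. Since $D_j\le D_k-3\le L^2-3$, Lemma \ref{lem:normal} gives $\Phi(p^l)=0$ for all $l\le j$. Lemmas \ref{lem:relax} and \ref{lem:pert} then give
\[
|\Phi(x^{j+1})-\Phi(x^j)|\le3+\sqrt3\|b^j\|,
\]
which completes the induction.

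For each $x$ there are indices $j\ne l$ with $\Phi(x)=\frac12\langle v_j+v_l,x\rangle$. Hence $\Phi(x)\le\sqrt{L^2+1/4}\,\|x\|$. Using $L\sqrt{L^2+1/4}\le L^2+1/8$ and Lemma \ref{lem:reg}, we obtain
\[
\frac{d(x^k,C)}R=\frac{\|x^k\|}{L}\ge\frac{L^2-D_k}{L^2+1/8}.
\]
This inequality also holds if $D_k>L^2$, since its right-hand side is then negative. Finally,
\[
\frac{L^2-D_k}{L^2+1/8}=1-\frac{48k+2+16\sqrt3B_k}{\kappa^2+1}\ge1-\frac{50k}{\kappa^2}-\frac{7B_k}{\kappa R},
\]
because $k\ge1$, $\kappa\ge4R$ and $4\sqrt3<7$. If $B_k\le\kappa R/28$, the last fraction is at most $1/4$, and the second claim follows. \qed
\end{proof}

Since $r(x^0)=R/\kappa$, the theorem can be read as a price for acceleration. If the perturbations have average length at most $s\,r(x^0)$, halving the distance takes at least $\kappa^2/(100+14s)$ projections.

The example can also be written as the single convex constraint $r(x)\le0$. At $x\ne0$ select the subgradient
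\[
g(x)=\frac{x-P_ix}{r(x)},
\]
where $i$ is the first index with $d(x,C_i)=r(x)$, and put $g(0)=0$. For one constraint the cyclic and simultaneous subgradient projection methods of \cite{bgk} coincide. Their step is $P_ix-x$, so Theorem \ref{thm:main} applies to both. In the unperturbed case we obtain the following bound on the residual.

\begin{corollary}\label{cor:res}
Let $K\ge1$ and take \eqref{eq:sets} with $\kappa=10\sqrt K$. For every control and all real $\lambda_k$, the sequence \eqref{eq:iter} with $b^k=0$ satisfies
\[
\min_{0\le k\le K}r(x^k)\ge\frac{R}{20\sqrt K}.
\]
In particular this holds for the subgradient method $x^{k+1}=x^k-\gamma_kg(x^k)$ on the convex $1$-Lipschitz function $r:\R^3\to\R$, with the above selection $g$ and any real step sizes $\gamma_k$.
\end{corollary}

\begin{proof}
For $k\le K$, \eqref{eq:main} gives $d(x^k,C)\ge R/2$. Hence $r(x^k)\ge R/(2\kappa)$. \qed
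\end{proof}

Projecting onto a most distant set with $\lambda_k=1$ gives $\sum_k r(x^k)^2\le R^2$, and thus $\min_{k\le K}r(x^k)\le R/\sqrt{K+1}$. Corollary \ref{cor:res} is therefore sharp up to its constant.

\subsection{Perturbations of unlimited length}

If the control is cyclic and only recent steps are used, interleaving copies of the example removes the restriction on the length.

\begin{theorem}\label{thm:window}
Let $m\ge1$ and $\kappa\ge5\sqrt m$. There are a $\kappa$-regular CFP with $3m$ polyhedra in $\R^{3m}$ and a point $x^0\notin C$ with the following property. Every sequence with cyclic control and
\[
x^{k+1}\in x^k+\spn\{p^j:\ \max(0,k-m+1)\le j\le k\}
\]
satisfies $d(x^k,C)\ge(1-50k/\kappa^2)R$ for all $k\ge0$.
\end{theorem}

\begin{proof}
Let $O_1,O_2,O_3$ be the sets \eqref{eq:sets} for the constant $\kappa_0=\kappa/\sqrt m$, and let $L$ be the corresponding parameter. Write $x=(x_1,\dots,x_m)\in(\R^3)^m$ and define
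\[
C_{(i-1)m+l}:=\{x:\ x_l\in O_i\},\qquad i=1,2,3,\quad l=1,\dots,m .
\]
Start each block at $(0,0,L)$. By Lemma \ref{lem:reg}, $C=\{0\}$, $R=\sqrt mL$, and
\[
\|x\|\le\sqrt m\max_l\|x_l\|\le\kappa\, r(x).
\]

The step $p^j$ vanishes outside the block $l=(j\bmod m)+1$. In iterations $j,\dots,j+m-1$ it is the only available step which can change this block. These iterations, or any initial part of them, therefore act on block $l$ as a single relaxed projection with a real parameter. A block does not move before its first visit.

If block $l$ is visited $k_l$ times in the first $k$ iterations, Theorem \ref{thm:main} gives $\|x_l^k\|\ge L(1-50k_l/\kappa_0^2)$. Since $\sum_lk_l=k$,
\[
\|x^k\|\ge\frac1{\sqrt m}\sum_l\|x_l^k\|\ge\sqrt mL\Big(1-\frac{50k}{m\kappa_0^2}\Big),
\]
as claimed. \qed
\end{proof}

For $m=2$ this class contains the outer-perturbed cyclic methods of \cite{bgk}. Consecutive steps are orthogonal in this product, so their angle test is never passed. The theorem shows that dropping the test, the summability requirement and all restrictions on the coefficients still leaves the order $\kappa^2$.

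\subsection{The algorithm}

We now show that the scale $\kappa R$ in Theorem \ref{thm:main} cannot be increased. We use Spingarn's method of partial inverses \cite{spingarn} with the usual estimate for averaged iterates, see e.g. \cite{hy}. What we add is its realization by two-step perturbations and the bound on their length.

\begin{proposition}\label{prop:upper}
For every $\kappa$-regular CFP and every $x^0$ there is a two-step perturbed sequence with cyclic control, whose coefficients depend only on $N$ and $\kappa$, such that
\[
d(x^k,C)\le R/2\quad\text{and}\quad B_k\le18N^{3/2}\kappa R\quad\text{for some }k\le9N^{3/2}\kappa .
\]
\end{proposition}

\begin{proof}
Let $T:=\lceil2\sqrt N\kappa\rceil\le3\sqrt N\kappa$, $y^0:=x^0$ and $q_i^0:=0$. With the abbreviations $\bar q^t=\frac1N\sum_iq_i^t$ and $s_i^t=q_i^t-\bar q^t$, define for $t\ge1$
\[
w_i^t:=y^{t-1}-s_i^{t-1},\qquad q_i^t:=P_iw_i^t-w_i^t,\qquad y^t:=y^{t-1}+\bar q^t .
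\]
Then $\sum_is_i^t=0$ and
\begin{align}\label{eq:proj}
P_iw_i^t=y^t+s_i^t-s_i^{t-1}.
\end{align}

\paragraph{Convergence.}
Let $z$ be the projection of $x^0$ onto $C$. Averaging the inequalities $\langle q_i^t,z-P_iw_i^t\rangle\ge0$ over $i$ gives
\[
\langle y^t-y^{t-1},z-y^t\rangle\ge\frac1N\sum_i\langle s_i^t,s_i^t-s_i^{t-1}\rangle .
\]
Hence $E_t:=\|y^t-z\|^2+\frac1N\sum_i\|s_i^t\|^2$ satisfies $E_t+\|\bar q^t\|^2\le E_{t-1}$. Since $E_0=R^2$,
\[
\frac1N\sum_i\|q_i^t\|^2=\|\bar q^t\|^2+\frac1N\sum_i\|s_i^t\|^2\le R^2 .
\]
In particular,
\begin{align}\label{eq:bounds}
\sum_i\|q_i^t\|\le NR,\qquad\|s_i^t\|\le\sqrt NR .
\end{align}
Let $\hat y:=\frac1T\sum_{t=1}^Ty^t$. Averaging \eqref{eq:proj} over $t$ shows that $\hat y+s_i^T/T\in C_i$. Thus $r(\hat y)\le\sqrt NR/T$ and $d(\hat y,C)\le R/2$.

\paragraph{Realization by perturbations.}
Take all $\lambda_k=0$ and note that $w_1^1=x^0$. We have
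\begin{align*}
w_{i+1}^t-w_i^t&=q_i^{t-1}-q_{i+1}^{t-1}\qquad(i<N),\\
w_1^{t+1}-w_N^t&=(q_N^{t-1}-q_1^t)+\sum_{i=1}^N\frac{2q_i^t-q_i^{t-1}}N .
\end{align*}
One sweep visits $w_1^t,\dots,w_N^t$, computes $q_1^t,\dots,q_N^t$ there, and ends with the perturbation $q_N^{t-1}-q_1^t$. A second sweep adds the $N$ terms of the sum, one per iteration. Each perturbation uses at most two steps which are already known. By \eqref{eq:bounds}, their total length in these two sweeps is at most $3NR+3R\le5NR$.

After $2NT$ iterations the sequence is at $w_1^{T+1}$, and
\[
\hat y-w_1^{T+1}=q_1^T-\bar q^T-\sum_{t=1}^T\frac{t-1}T\bar q^t .
\]
This is a combination of the $NT$ steps $q_i^t$ with coefficients in $[-1,1]$. Adding one term per iteration takes $NT$ iterations and length at most $NTR$. So $x^k=\hat y$ for $k=3NT$, and $B_k\le6NTR$. \qed
\end{proof}

Restarting this procedure gives linear convergence with summable perturbations, since the bounds on the lengths of successive runs decrease geometrically.

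To summarize, fix $\beta\ge0$. For a given CFP and starting point, consider the least $k$ for which some two-step perturbed sequence has $d(x^k,C)\le R/2$ and $B_k\le\beta R$. Let $H_N(\kappa,\beta)$ be the supremum of this number over all $\kappa$-regular CFPs with $N$ sets, in all finite dimensions, and all starting points.

\begin{theorem}\label{thm:threshold}
Let $N\ge3$ and $\kappa\ge5$.
\begin{itemize}
\item[(a)] If $0\le\beta\le\kappa/28$, then $\kappa^2/200\le H_N(\kappa,\beta)\le2N^2\kappa^2$.
\item[(b)] If $\beta\ge18N^{3/2}\kappa$, then $\kappa/7\le H_N(\kappa,\beta)\le9N^{3/2}\kappa$.
\end{itemize}
\end{theorem}

\begin{proof}
The upper bounds are Propositions \ref{prop:plain} and \ref{prop:upper}. For the lower bounds we may repeat sets to reach the number $N$. Then (a) follows from Theorem \ref{thm:main}.

For (b) we use the classical chain argument, see \cite[Section 2.1]{nesterov}. Let $\rho=1-2/\kappa$ and $n\ge2\kappa$. For $x\in\R^n$ adopt the convention $x_0=1$. Let $C_1$ and $C_2$ be defined by the equations $x_j=\rho x_{j-1}$ for odd and for even $j\in\{1,\dots,n\}$, respectively. Their only common point is $z=(\rho,\dots,\rho^n)$. The equations of each set involve disjoint variables, so
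\[
2r(x)^2\ge\frac12\sum_{j=1}^n(x_j-\rho x_{j-1})^2\ge\frac{(1-\rho)^2}2\|x-z\|^2 .
\]
The CFP is therefore $\kappa$-regular. If the sequence starts at the origin, induction shows that $x^k$ vanishes outside its first $k$ coordinates. For $k\le\kappa/7$ this gives
\[
\|x^k-z\|^2\ge\rho^{2k}\sum_{j=1}^{n-k}\rho^{2j}\ge\frac12\Big(1-\frac{2k}\kappa\Big)^2R^2\ge\frac{25}{98}R^2>\frac{R^2}4,
\]
which proves the claim. \qed
\end{proof}

\section{Demonstrations of the role of the assumptions}\label{sec:demo}

\subsection{Problems with interior points}

The lower bound does not depend on $C$ being a single point. Replace the sets \eqref{eq:sets} by their closed $\eta$-neighborhoods, where $\eta>0$. Their intersection $C^\eta=\{x:r(x)\le\eta\}$ contains the ball of radius $\eta$ about the origin and lies in the ball of radius $\kappa\eta$. If $r(x)>\eta$, convexity gives $\eta x/r(x)\in C^\eta$, and so $d(x,C^\eta)\le\kappa(r(x)-\eta)$. The enlarged problem is thus $\kappa$-regular.

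Its projection steps are multiples of the original ones at the same points. Every two-step perturbed sequence for it is therefore one for \eqref{eq:sets}, and
\[
d(x^k,C^\eta)\ge L\Big(1-\frac{50k}{\kappa^2}\Big)-\frac{7B_k}\kappa-\kappa\eta .
\]

\subsection{Combinations of three steps}

By \eqref{eq:first}, $\sum_i(P_ix^0-x^0)=-3x^0/\kappa^2$. One perturbation of length $R$ built from three steps solves \eqref{eq:sets} exactly. So Theorem \ref{thm:main} does not extend to three steps. For the same reason it does not cover long steps of the simultaneous method when the three octahedra are given as separate constraints.

\subsection{Fewer sets}

Bok and Altschuler \cite[Theorem 1]{ba} prove the following. Let $f$ be convex with $M$-Lipschitz gradient, and let $z$ minimize $f$ over a closed convex set. For $T=2^j-1$, projected gradient descent with the silver step sizes has error at most
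\[
\frac{1+\sqrt2}{4\sqrt2}\,M\|x^0-z\|^2\,T^{-\log_2(1+\sqrt2)}
\]
after $T$ steps. Apply this to $f=\frac12\sum_{i<N}d(\cdot,C_i)^2$ on the set $C_N$. Since $r^2\le2f$ on $C_N$, for fixed $N$ it halves the distance to $C$ in $O(\kappa^{1.573})$ steps.

For $N=2$, each step is a relaxed projection followed by an exact one. Three sets are therefore necessary in Theorem \ref{thm:main}. For $N=3$, each step is a cyclic sweep which computes two projection steps at one point, adds a multiple of their sum, and projects onto $C_3$. With three sets, some restriction on the length is thus necessary even if only consecutive steps are combined.

\section{Conclusions}

On three octahedra in $\R^3$, no control and no real relaxation parameters improve the order $\kappa^2$ of the number of projections needed to halve the distance to the solution. Perturbations built from two projection steps, including the heavy ball and surrogate constraint perturbations, do not change this until their total length is of order $\kappa R$. For a fixed number of sets, length of that order permits the optimal count $O(\kappa)$ if earlier steps may be reused.

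Under cyclic control, arbitrary real combinations of the last two steps improve the worst-case order for three sets and cannot do so for six. We have not settled the cases of four and five sets. We also do not know whether, with parameters of both signs, the lower bound can be extended to order $\kappa^2\log(1/\varepsilon)$ for reducing the distance by a factor $\varepsilon$.

\end{document}
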